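# Acceleration of the Symmetric ADMM by Negative Proximal Terms, and the Exact Deterministic Complexity of Two-Block Convex Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Indefinite proximal terms have been used to gain a constant factor in the speed of ADMM. We show that they can change its order of convergence. We give the symmetric ADMM a linearly growing penalty and a negative semidefinite proximal term in each subproblem. If the problem has a saddle point and the subproblems are solvable, the objective error and the infeasibility are $\mathcal O(1/t)$ at every iterate. With positive dual steps and constraint matrices of full column rank, the iterates converge to a saddle point and both errors are $o(1/t)$. We then determine the exact worst-case error of deterministic methods that solve $n\ge2$ ADMM-type subproblems, in unrestricted dimension. For the objective error plus $M$ times the infeasibility, and initial distance $R$, it equals $MR/(n-1)$. The new scheme attains this value when its dual steps are zero and its last proximal term is omitted.

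**Key words:** Convex programming, symmetric ADMM, indefinite proximal term, nonergodic convergence rate, exact oracle complexity

## 1 Introduction

We study the separable convex problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

where $\theta_i:\Re^{n_i}\to\Re$ are convex, $\mathcal X$ and $\mathcal Y$ are closed convex sets, and $b\in\Re^m$. Its optimal value is denoted by $\theta^*$, and its augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .$$

Throughout, we assume that $\mathcal L_\beta$ attains its minimum in either block when the other arguments are fixed. This holds, for example, if $A$ and $B$ have full column rank.

ADMM [6] minimizes $\mathcal L_\beta$ in $x$, then in $y$, and then updates $\lambda$. The symmetric ADMM [9] updates $\lambda$ after each minimization. Gao and Ma [5] took the two dual steps $\alpha\beta$ and $\beta$, with $\alpha\in(-1,1)$, and added to the $y$-subproblem a proximal term with matrix $\tau rI-\beta B^TB$, where $r>\beta\|B^TB\|$. They proved convergence and an ergodic $\mathcal O(1/t)$ rate for

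$$\tau\in\Big[\frac{\alpha^2-\alpha+4}{\alpha^2-2\alpha+5},\,1\Big),$$

so that the matrix may be indefinite. The optimal threshold was later found to be $3/4$ for $\alpha=0$ [10] and $(3+\alpha)/4$ in general [12]. The experiments in [5] show savings of roughly 10–20%. That paper closes by asking whether dynamic choices of $\alpha$, $\beta$ and $\tau$ can accelerate the method.

There is room for more than a constant factor. With fixed parameters, the last iterate of ADMM has the rate $o(1/\sqrt t)$, which is essentially tight [3]. Nonergodic $\mathcal O(1/t)$ rates are obtained by adding extrapolation or anchoring steps [13, 17, 18, 19, 20]. Among these works, [19] uses a growing penalty without multipliers, and [18] also obtains $o(1/t)$ rates. Anchoring is combined with indefinite proximal terms in [22].

Lower bounds of order $1/t$ are known [16, 21]. Exactly matching bounds are known for smooth and composite minimization [4, 11], and for the KKT residual of linear-span methods built on linearized ADMM for linear programming [2]. We know of no exact complexity result for the objective error and infeasibility in (1.1) when a method may solve arbitrary subproblems in the two blocks.

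This leaves two questions. Can indefinite proximal terms themselves produce the acceleration? And what is the best that any method can do with ADMM's subproblems? We answer both with the following scheme. For $\beta>0$ and $\alpha\ge0$, let

$$\begin{cases}
x^{k+1}\in\arg\min\limits_{x\in\mathcal X}\big\{\mathcal L_{\beta_{2k+1}}(x,y^k,\lambda^k)-\frac{\nu_{2k+1}}2\|A(x-x^k)\|^2\big\},\\[2pt]
\lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}+By^k-b),\\[2pt]
y^{k+1}\in\arg\min\limits_{y\in\mathcal Y}\big\{\mathcal L_{\beta_{2k+2}}(x^{k+1},y,\lambda^{k+\frac12})-\frac{\nu_{2k+2}}2\|B(y-y^k)\|^2\big\},\\[2pt]
\lambda^{k+1}=\lambda^{k+\frac12}-\alpha\beta(Ax^{k+1}+By^{k+1}-b),
\end{cases}\tag{1.2}$$

where

$$\beta_1=2\beta,\quad\nu_1=0,\qquad \beta_j=(2j-2+\alpha)\beta,\quad \nu_j=\big(j-2-\tfrac\alpha2\big)\beta\quad(j\ge2).\tag{1.3}$$

Since $\beta_j>\nu_j$, every subproblem is convex and has the same form as in ADMM. The quantity that plays the role of $\tau$ is $1-\nu_j/\beta_j$, and it decreases to $1/2$. Unlike the scheme of [5], (1.2) regularizes both blocks, and both dual steps become small relative to the penalty.

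Our results are as follows.

1. If (1.1) has a saddle point, then every iterate has objective error and infeasibility $\mathcal O(1/t)$ (Theorem 5.1). The bounds involve no Lipschitz constant, smoothness or domain size, and the schedule does not depend on a horizon.
2. If in addition $\alpha>0$ and $A,B$ have full column rank, then the iterates converge to a saddle point and both errors are $o(1/t)$ (Theorem 4.1).
3. The best worst-case error of a deterministic method that solves $n\ge2$ subproblems is exactly $MR/(n-1)$, in the model of Sect. 6. It is attained by (1.2) with $\alpha=0$ and the last proximal term omitted (Theorems 5.2 and 6.1).
4. If $A=I$, $\mathcal X=\Re^m$ and $\theta_1$ is Lipschitz, then no final modification is needed. A single run with $\alpha=0$ is exactly optimal in the same model at every iteration (Corollary 5.1 and Theorem 6.1).

For comparison, in the last setting the bound in [20, Theorem 2] is four times the exact value, after its parameters are optimized.

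Several ingredients come from earlier work. For linear systems and $\alpha=0$, (1.2) is an over-relaxation of the cyclic Chebyshev type studied by Golub and Varga [7]. The weighting of the optimality conditions follows Nesterov [14] and Güler [8]. The use of extra damping to obtain a little-$o$ rate follows [1]. The lower bound uses a chain split between two oracles, as in [21].

Sect. 2 fixes the notation, and Sect. 3 rewrites (1.2) as one recursion. Convergence and rates are proved in Sects. 4 and 5, which also include a linearized form. Sect. 6 contains the lower bounds, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Variational characterization of (1.1)

A point $(x^*,y^*,\lambda^*)$ is a saddle point of (1.1) if $(x^*,y^*)$ is feasible and

$$\begin{cases}\theta_1(x)-\theta_1(x^*)-\langle\lambda^*,A(x-x^*)\rangle\ge0,&\forall x\in\mathcal X,\\ \theta_2(y)-\theta_2(y^*)-\langle\lambda^*,B(y-y^*)\rangle\ge0,&\forall y\in\mathcal Y.\end{cases}\tag{2.1}$$

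We write $\theta(x,y)=\theta_1(x)+\theta_2(y)$.

### 2.2 Some notation

We number the subproblems by $j=1,2,\dots$, so that step $2k-1$ produces $x^k$ and step $2k$ produces $y^k$. Fix a *reference point* $(x^*,y^*,\lambda^*)$, where $(x^*,y^*)$ solves (1.1) and $\lambda^*$ is for now arbitrary. Define

$$\begin{aligned}
v_{2k-1}&=A(x^k-x^*),&F_{2k-1}&=\theta_1(x^k)-\theta_1(x^*)-\langle\lambda^*,A(x^k-x^*)\rangle,\\
v_{2k}&=-B(y^k-y^*),&F_{2k}&=\theta_2(y^k)-\theta_2(y^*)-\langle\lambda^*,B(y^k-y^*)\rangle.
\end{aligned}\tag{2.2}$$

With $\sigma_j=(-1)^{j+1}$ and $\kappa=1+\alpha$, put

$$d_j=v_j-v_{j-1},\qquad e_j=v_j-v_{j-2}=d_j+d_{j-1},\qquad p_j=\sigma_j(\lambda^*-\lambda^{j/2})/\beta .$$

The constraint residual after step $j$ is $\sigma_jd_j$. Hence both multiplier updates take the form

$$p_j=-p_{j-1}+\alpha d_j,\tag{2.3}$$

and

$$F_{2t}+F_{2t-1}=\theta(x^t,y^t)-\theta^*+\langle\lambda^*,d_{2t}\rangle.\tag{2.4}$$

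If the reference point is a saddle point, then $F_j\ge0$ for all $j\ge1$.

## 3 Interpretation as a single recursion

**Lemma 3.1.** *Let $u$ be a point of $\mathcal X$ if $j$ is odd, and of $\mathcal Y$ if $j$ is even. Define $v(u)$ and $F(u)$ as in (2.2). Then*

$$F_j-F(u)+\beta\langle g_j,v_j-v(u)\rangle\le0,\tag{3.1}$$

*where $g_1=-p_0+2d_1$ and*

$$g_j=-p_{j-1}+(j+\alpha)d_j-(j-2)d_{j-1}+\tfrac\alpha2e_j\qquad(j\ge2).$$

*Proof.* Up to a constant, the objective of subproblem $j$ is

$$F(u)-\beta\langle p_{j-1},v(u)\rangle+\tfrac{\beta_j}2\|v(u)-v_{j-1}\|^2-\tfrac{\nu_j}2\|v(u)-v_{j-2}\|^2 .$$

Its first-order optimality condition is (3.1) with $\beta g_j=-\beta p_{j-1}+\beta_jd_j-\nu_je_j$. Substituting (1.3) gives the stated formulas. □

For $\alpha=0$ and $\lambda^0=0$, step $j\ge2$ is a proximal step centered at $v_{j-1}+\frac{j-2}{j}(v_{j-1}-v_{j-2})$. Thus the negative proximal term turns the constraint residual into a momentum. This suggests the auxiliary vectors

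$$z_j=\kappa v_j+(j-1)d_j,\qquad T_j=2\kappa v_j+(j-2)e_j .\tag{3.2}$$

**Lemma 3.2.** *For $j\ge2$,*

$$g_j=(z_j-z_{j-1})+\tfrac\alpha2e_j-p_{j-1},\qquad T_j=z_j+z_{j-1}+\alpha d_j .\tag{3.3}$$

*Proof.* Since $v_{j-1}=v_j-d_j$, we have

$$z_j-z_{j-1}=(j+\alpha)d_j-(j-2)d_{j-1},\qquad z_j+z_{j-1}=2\kappa v_j+(j-2-\alpha)d_j+(j-2)d_{j-1}.\qquad\square$$

## 4 Global convergence

Define

$$Q_j=\tfrac12\|z_j\|^2+\tfrac12\|z_j+p_j\|^2+\tfrac{\alpha\kappa}2\|v_{j-1}\|^2,\qquad E_j=jF_j+(j-1)F_{j-1}+\beta Q_j .$$

The analysis rests on one identity.

**Lemma 4.1.** *For $j\ge2$,*

$$\langle g_j,T_j\rangle=Q_j-Q_{j-1}+\tfrac\alpha2\big[(j-1)\|d_j\|^2+(j-2)\|d_{j-1}\|^2+\kappa\|e_j\|^2\big].\tag{4.1}$$

*Proof.* We treat the three parts of $g_j$ in (3.3) separately. By (3.3) and (3.2), respectively,

$$\langle z_j-z_{j-1},T_j\rangle=\|z_j\|^2-\|z_{j-1}\|^2+\alpha(j+\alpha)\|d_j\|^2-\alpha(j-2)\langle d_j,d_{j-1}\rangle,$$

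$$\tfrac\alpha2\langle e_j,T_j\rangle=\tfrac{\alpha\kappa}2\big(\|v_j\|^2-\|v_{j-2}\|^2+\|e_j\|^2\big)+\tfrac\alpha2(j-2)\|d_j+d_{j-1}\|^2 .$$

By (2.3) and (3.3),

$$-\langle p_{j-1},T_j\rangle=\langle p_j,z_j\rangle-\langle p_{j-1},z_{j-1}\rangle-\alpha\langle d_j,z_j\rangle-\alpha\langle p_{j-1},d_j\rangle,$$

where

$$\langle d_j,z_j\rangle=\tfrac\kappa2\big(\|v_j\|^2-\|v_{j-1}\|^2\big)+\big(\tfrac\kappa2+j-1\big)\|d_j\|^2,$$

$$-\alpha\langle p_{j-1},d_j\rangle=\tfrac12\big(\|p_j\|^2-\|p_{j-1}\|^2\big)-\tfrac{\alpha^2}2\|d_j\|^2 .$$

Now add the three parts. The terms in $\langle d_j,d_{j-1}\rangle$ cancel, and so do those in $\|v_j\|^2$. The coefficient of $\|d_j\|^2$ is

$$\alpha\big[(j+\alpha)+\tfrac{j-2}2-\tfrac\kappa2-(j-1)-\tfrac\alpha2\big]=\tfrac\alpha2(j-1).$$

Since $Q_j=\|z_j\|^2+\langle p_j,z_j\rangle+\frac12\|p_j\|^2+\frac{\alpha\kappa}2\|v_{j-1}\|^2$, we obtain (4.1). □

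**Lemma 4.2.** *For every reference point and every $j\ge2$,*

$$E_j+2\alpha F_j+\tfrac{\alpha\beta}2(j-1)\|d_j\|^2\le E_{j-1}.\tag{4.2}$$

*Proof.* Apply (3.1) at the reference point with weight $2\kappa$. If $j\ge3$, also apply it at the previous iterate of the same block with weight $j-2$. The sum is

$$(j+2\alpha)F_j-(j-2)F_{j-2}+\beta\langle g_j,T_j\rangle\le0 .$$

On the other hand, $E_j-E_{j-1}=jF_j-(j-2)F_{j-2}+\beta(Q_j-Q_{j-1})$. The claim follows from (4.1). □

**Lemma 4.3.** *Let the reference point be a saddle point, and set*

$$h=\|B(y^0-y^*)\|+\frac{\|\lambda^0-\lambda^*\|}{2\beta}.$$

*Then $0\le E_j\le6\kappa^2\beta h^2$ and $\|v_j\|\le4h$ for $j\ge1$, and $\|d_j\|\le8\kappa h/j$ for $j\ge2$.*

*Proof.* Note that $h=\|v_0\|+\|p_0\|/2$. By (3.1),

$$0\le F_1\le\beta\langle p_0+2v_0-2v_1,v_1\rangle\le2\beta\big(h\|v_1\|-\|v_1\|^2\big).$$

Hence $\|v_1\|\le h$ and $F_1\le\beta h^2/2$. It follows that $\|z_1\|\le\kappa h$ and $\|z_1+p_1\|\le\kappa h+2h+2\alpha h=3\kappa h$. Therefore $E_1\le6\kappa^2\beta h^2$.

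By (4.2), the same bound holds for every $E_j$. In particular, $\|z_j\|\le4\kappa h$. From (3.2),

$$(j+\alpha)v_j=(j-1)v_{j-1}+z_j,\qquad (j+\alpha)d_j=z_j-\kappa v_{j-1}.$$

The first relation gives $\|v_j\|\le4h$ by induction. The second then gives the bound on $d_j$. □

**Theorem 4.1.** *Suppose that (1.1) has a saddle point, that $A$ and $B$ have full column rank, and that $\alpha>0$. Then the sequence $(x^t,y^t,\lambda^t)$ generated by (1.2)–(1.3) converges to a saddle point, and*

$$|\theta(x^t,y^t)-\theta^*|=o(1/t),\qquad\|Ax^t+By^t-b\|=o(1/t).$$

*Proof.* Take a saddle point as the reference point. By Lemma 4.3, the sequences $v_j$ and $p_j$ are bounded, so the iterates are bounded. By (4.2), the nonnegative numbers

$$a_t=F_{2t}+F_{2t-1}+t\big(\|d_{2t}\|^2+\|d_{2t-1}\|^2+\|d_{2t-2}\|^2\big)\qquad(t\ge2)$$

are summable. Hence there is a subsequence along which $ta_t\to0$ and $(x^t,y^t,\lambda^t)$ converges to some $(\bar x,\bar y,\bar\lambda)$. The pair $(\bar x,\bar y)$ is feasible because $d_{2t}\to0$.

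Along this subsequence, $\lambda^{t-1}$ and $\lambda^{t-\frac12}$ also tend to $\bar\lambda$. Moreover, $\beta_jd_j-\nu_je_j\to0$ for $j\in\{2t-1,2t\}$. Passing to the limit in the optimality conditions of these two subproblems gives (2.1) at $(\bar x,\bar y,\bar\lambda)$. So this point is a saddle point.

Now take it as the reference point. The vectors $d_j$ do not change. By (2.4), the sum $F_{2t}+F_{2t-1}$ changes by $\langle\bar\lambda-\lambda^*,d_{2t}\rangle$, which is $o(1/t)$ along the subsequence. The vectors $v_{2t-1}$, $p_{2t}$ and $z_{2t}$ tend to zero along it as well. Thus a subsequence of $E_j$ tends to zero. Since $E_j$ is nonincreasing, $E_j\to0$.

It follows that $jF_j$, $z_j$, $p_j$ and $v_j$ all tend to zero. Then $(j-1)d_j\to0$ by (3.2), and (2.4) completes the proof. □

## 5 Convergence rate

### 5.1 A bound at every iterate

**Theorem 5.1.** *Let $(x^*,y^*,\lambda^*)$ be a saddle point of (1.1), let $\alpha\ge0$, and let $h$ be as in Lemma 4.3. Then for every $t\ge1$, the iterates of (1.2)–(1.3) satisfy*

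$$\|Ax^t+By^t-b\|\le\frac{4(1+\alpha)h}{t},\qquad |\theta(x^t,y^t)-\theta^*|\le\frac{6(1+\alpha)^2\beta h^2+4(1+\alpha)h\|\lambda^*\|}{t}.$$

*Proof.* The first inequality is the bound on $d_{2t}$ in Lemma 4.3. The same lemma gives

$$0\le(2t-1)(F_{2t}+F_{2t-1})\le6\kappa^2\beta h^2,$$

and the second inequality follows from (2.4). □

### 5.2 The sharp bound

We now take $\alpha=0$ and $\lambda^0=0$. To *close the scheme at step $n$* means to perform steps $1,\dots,n-1$ as prescribed, and then step $n$ with $\nu_n$ replaced by $0$. The output is the current pair $(\hat x,\hat y)$. The earlier steps do not depend on $n$.

**Theorem 5.2.** *Let $(x^*,y^*)$ solve (1.1) with $\|B(y^0-y^*)\|\le R$, where $R>0$. Let $\alpha=0$ and $\lambda^0=0$. The output of (1.2)–(1.3), closed at step $n\ge2$, satisfies*

$$\theta(\hat x,\hat y)-\theta^*+(n-1)\beta\|A\hat x+B\hat y-b\|^2\le\frac{\beta R^2}{n-1}.\tag{5.1}$$

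*In particular, for any $M>0$, the choice $\beta=M/(2R)$ gives*

$$\theta(\hat x,\hat y)-\theta^*+M\|A\hat x+B\hat y-b\|\le\frac{MR}{n-1}.\tag{5.2}$$

*Proof.* Use the reference point $(x^*,y^*,0)$. Then $p_j=0$ and $Q_j=\|z_j\|^2$. By (3.1),

$$F_1\le-2\beta\langle d_1,v_1\rangle\le\beta\big(\|v_0\|^2-\|v_1\|^2\big).$$

So $E_1\le\beta R^2$. Since $\alpha=0$, (4.2) gives $E_{n-1}\le\beta R^2$, whatever the signs of the $F_j$.

Let $v_n$, $d_n$ and $F_n$ now refer to the closing step, and put $q=(n-1)d_n$. For this step, (3.1) holds with $g_n=2q$. Apply it at the reference point with weight $1$, and at the previous iterate of the same block with weight $n-2$. Because $v_n+(n-2)e_n=q+z_{n-1}$, we get

$$(n-1)F_n-(n-2)F_{n-2}+2\beta\langle q,q+z_{n-1}\rangle\le0 .$$

Now $2\langle q,q+z_{n-1}\rangle\ge\|q\|^2-\|z_{n-1}\|^2$. Adding $(n-1)F_{n-1}$ to both sides therefore yields

$$(n-1)(F_n+F_{n-1})+\beta\|q\|^2\le E_{n-1}\le\beta R^2 .$$

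This is (5.1). Inequality (5.2) follows from $Ms\le(n-1)\beta s^2+M^2/(4(n-1)\beta)$. □

**Corollary 5.1.** *In the setting of Theorem 5.2, suppose that $A=I$, $\mathcal X=\Re^m$ and $\theta_1$ is $M$-Lipschitz. Let $\Phi(y)=\theta_1(b-By)+\theta_2(y)$ and $\beta=M/(2R)$. Then the iterates of (1.2)–(1.3), without any closing step, satisfy*

$$\Phi(y^t)-\theta^*\le\frac{MR}{2t}\qquad\text{for all }t\ge1 .$$

*Proof.* Closing at step $n=2t+1$ would produce a pair $(\hat x,y^t)$. By Lipschitz continuity,

$$\Phi(y^t)\le\theta(\hat x,y^t)+M\|\hat x+By^t-b\|.$$

Now apply (5.2). The point $\hat x$ is needed only in the proof. □

### 5.3 The linearized form

If only the proximal map of $\theta_2$ on $\mathcal Y$ is available, we use the lifting of O'Connor and Vandenberghe [15]. Let $\gamma\ge\|B^TB\|$ be positive, and put $C=(\gamma I-B^TB)^{1/2}$. Add a free variable $s$ to the first block, together with the constraint $C(y-s)=0$. Write its multiplier as $C\omega$, starting from $\omega=0$.

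Apply (1.2) to this equivalent problem, and put $\rho_j=\beta_j-\nu_j$. The $x$-subproblem is unchanged, and $s$ is updated along with it by

$$s\leftarrow(\beta_jy-\nu_js-\omega)/\rho_j .$$

Each dual step includes $\omega\leftarrow\omega-\alpha\beta(y-s)$. The $y$-subproblem becomes

$$y^{k+1}=\arg\min_{y\in\mathcal Y}\Big\{\theta_2(y)+\frac{\rho_j\gamma}2\Big\|y-y^k-\frac{q_k}{\rho_j\gamma}\Big\|^2\Big\},$$

where $j=2k+2$ and

$$q_k=B^T\big[\lambda^{k+\frac12}-\beta_j(Ax^{k+1}+By^k-b)\big]+(\gamma I-B^TB)\big[\omega-\beta_j(y^k-s)\big].$$

The matrix $C$ is never formed. All the bounds above hold with $\sqrt\gamma\,\|y^0-y^*\|$ in place of $\|B(y^0-y^*)\|$. If $\gamma>\|B^TB\|$, then Theorem 4.1 needs no rank condition on $B$. The cost is two more stored vectors, or one if $\alpha=0$.

## 6 Optimality

### 6.1 The exact complexity

We consider deterministic methods that know $A$, $B$, $b$, $y^0$, $R$ and $M$. Such a method accesses the functions and sets only through *calls*, each of which returns a solution of

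$$\min_{x\in\mathcal X}\ \theta_1(x)+\tfrac\rho2\|Ax-q\|^2\qquad\text{or}\qquad\min_{y\in\mathcal Y}\ \theta_2(y)+\tfrac\rho2\|By-q\|^2 .$$

The block, the vector $q$ and the number $\rho>0$ may depend arbitrarily on earlier answers. So may the output. An output outside the constraint sets is assigned the error $+\infty$. No linear-span assumption is made. Each subproblem of (1.2) is one call.

When $\theta_1=\theta_2=0$, $A=I$, $B=-I$ and $b=0$, a call is a projection. We treat this case first.

**Lemma 6.1.** *Let $n\ge2$, $m\ge2n+2$ and $R,\epsilon>0$. Consider a deterministic method that makes $n$ projections onto two unknown sets in $\Re^m$ and returns $(\hat x,\hat y)$. There are affine subspaces $\mathcal X,\mathcal Y$ with a common point of norm $R$ such that either $(\hat x,\hat y)\notin\mathcal X\times\mathcal Y$ or*

$$\|\hat x-\hat y\|\ge\frac{R}{\sqrt{(n-1)(n-1+\epsilon^2)}} .$$

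*Proof.* Put $c=R/\sqrt{n-1+\epsilon^2}$. For orthonormal vectors $f_1,\dots,f_n$ to be chosen, consider points $\sum_is_if_i$ and the equations

$$(0)\ \ s_1=c,\qquad(i)\ \ s_{i+1}=s_i\quad(1\le i\le n-2),\qquad(n-1)\ \ s_n=\epsilon s_{n-1}.$$

Let $S_{\rm odd}$ and $S_{\rm even}$ consist of the points of this form that satisfy the odd-numbered and the even-numbered equations, respectively. Both contain $c(f_1+\dots+f_{n-1}+\epsilon f_n)$, which has norm $R$. Let the set queried first be $S_{\rm odd}$, and let the other be $S_{\rm even}$.

The equations defining either set involve disjoint groups of at most two consecutive coordinates. Hence a projection acts on each group separately. Suppose that the $\ell$-th query point is orthogonal to every $f_i$ with $i\ge\ell-1$. Then the answer lies in ${\rm span}\{f_1,\dots,f_{\ell-1}\}$ and does not depend on the later $f_i$. For $\ell=1$ the answer is $0$, because $S_{\rm odd}$ is a linear subspace.

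We may therefore choose the vectors as the method runs. On receiving query $\ell\ge2$, choose $f_{\ell-1}$ orthogonal to the earlier $f_i$ and to the first $\ell$ query points. At the end, choose $f_n$ orthogonal to $f_1,\dots,f_{n-1}$, to all query points, and to $\hat x$ and $\hat y$. This is possible because $m\ge2n+2$. All answers are correct for the resulting sets.

Suppose that $(\hat x,\hat y)\in\mathcal X\times\mathcal Y$. For $1\le i\le n-1$, let $a_i$ be the $i$-th coordinate of the output whose set includes equation $(i)$, and put $a_0=c$. By equation $(i-1)$, the $i$-th coordinate of the other output is $a_{i-1}$. Both outputs have $s_n=0$, so $a_{n-1}=0$. By the Cauchy–Schwarz inequality,

$$\|\hat x-\hat y\|^2\ge\sum_{i=1}^{n-1}(a_{i-1}-a_i)^2\ge\frac{c^2}{n-1}.\qquad\square$$

**Theorem 6.1.** *Let $R,M>0$. In both statements, the infimum is over deterministic methods, and the supremum is over problems of all dimensions with solvable subproblems.*

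*(a) Consider problems (1.1) having a saddle point with $\|B(y^0-y^*)\|\le R$ and $\|\lambda^*\|\le M$. For methods making $n\ge2$ calls,*

$$\inf\,\sup\ \big\{\theta(\hat x,\hat y)-\theta^*+M\|A\hat x+B\hat y-b\|\big\}=\frac{MR}{n-1}.$$

*(b) Consider the problems of Corollary 5.1. For methods making $2t$ calls, where $t\ge1$,*

$$\inf\,\sup\ \big\{\Phi(\hat y)-\theta^*\big\}=\frac{MR}{2t}.$$

*Both infima are attained by (1.2)–(1.3) with $\alpha=0$, $\lambda^0=0$ and $\beta=M/(2R)$. In (a), the scheme is closed at step $n$.*

*Proof.* The upper bounds are Theorem 5.2 and Corollary 5.1.

For the lower bound in (a), take $\theta_1=\theta_2=0$, $A=I$, $B=-I$, $b=0$ and $y^0=0$, with the sets of Lemma 6.1. This problem has a saddle point with $\lambda^*=0$, and the error is $M\|\hat x-\hat y\|$. Let $\epsilon\to0$.

For (b), use the same $A,B,b,y^0$. Take $\theta_1=M\,{\rm dist}(\cdot,S)$ on $\Re^m$ and $\theta_2=0$ on $\mathcal Y$, where $S$ is closed and convex. A call for $\theta_1$ moves $q$ toward its projection $P_Sq$ by the distance $\min\{M/\rho,\|q-P_Sq\|\}$. It can thus be simulated with one projection.

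After the method has returned $\hat y$, make one more projection and set $\hat x=P_S\hat y$. This defines a method with $2t+1$ projections for the pair $(S,\mathcal Y)$. On the sets given by Lemma 6.1, we have $\Phi(\hat y)-\theta^*=M\|\hat x-\hat y\|$ whenever $\hat y\in\mathcal Y$. Again let $\epsilon\to0$. □

The condition $\|\lambda^*\|\le M$ in (a) serves only to make the error nonnegative. For $\theta\equiv0$, (5.1) and Lemma 6.1 also give the exact deterministic complexity of the two-set feasibility problem. With $n$ projections, the smallest distance that can be guaranteed between a point of each set is $R/(n-1)$.

### 6.2 The role of the limit 1/2

When there are no dual steps, the order $1/n$ is lost if $1-\nu_j/\beta_j$ stays a fixed amount above $1/2$. In particular, it is lost for positive semidefinite proximal terms of the form used in (1.2).

**Proposition 6.1.** *Let $0\le\vartheta<\frac12$ and $n\ge1$. There is a planar problem with $R=1$ on which every run of (1.2) with $\alpha=0$, $\lambda^0=0$, $\nu_1=0$, $\beta_j>0$ and $\nu_j\le\vartheta\beta_j$ has residual norm at least $\frac14\sqrt{(1-2\vartheta)/n}$ after step $n$. The parameters may be chosen adaptively.*

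*Proof.* Take $\theta\equiv0$, $A=I$, $B=-I$ and $b=0$. Let $\mathcal X$ and $\mathcal Y$ be the lines spanned by two unit vectors with inner product $c=1-(1-2\vartheta)/(4n)$. Let $y^0$ be the second of these vectors.

Let $a_j$ be the coordinate of the $j$-th point along its line. Put $\delta_j=a_j-a_{j-1}$ and $\mu_j=\beta_j/(\beta_j-\nu_j)$. Then $0<\mu_j\le1/(1-\vartheta)$, $a_0=1$, $\delta_1=c-1$, and

$$\delta_j=(\mu_j-1)\delta_{j-1}-\mu_j(1-c)a_{j-1}.$$

Let $K=2(1-c)/(1-2\vartheta)=1/(2n)$. In the stated range of $\mu_j$, we have $|\mu_j-1|K+2\mu_j(1-c)\le K$. By induction, $|\delta_j|\le K$ and $\frac12\le a_j\le\frac32$ for $j\le n$. The residual norm is therefore at least

$$a_n\sqrt{1-c^2}\ge\tfrac12\sqrt{1-c}=\tfrac14\sqrt{(1-2\vartheta)/n}.\qquad\square$$

## 7 Conclusions

A growing penalty and negative proximal terms in both subproblems give the symmetric ADMM a nonergodic $\mathcal O(1/t)$ rate on every problem (1.1) with a saddle point and solvable subproblems. Under the rank conditions, positive dual steps add convergence to a saddle point and an $o(1/t)$ rate. With zero dual steps and a closing step, the scheme attains the exact minimax error among deterministic methods that use the same subproblems.

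The rates concern the objective and feasibility; we have not proved a rate for the stationarity residual. The lower bound requires a dimension proportional to the number of calls, and it does not cover randomized methods. We have not tested the scheme numerically.
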